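# THE STEEPEST DESCENT SYSTEM WITH CONTROL. EXACT CONVERGENCE RATES FOR SUBANALYTIC POTENTIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Phi_0,\Phi_1:\mathbb R^n\to\mathbb R$ be real analytic, or more generally locally subanalytic with locally Lipschitz gradients. Convexity is not assumed. We study the system

$$(SDC)\qquad \dot x(t)+\nabla\Phi_0(x(t))+\varepsilon(t)\nabla\Phi_1(x(t))=0 .$$

The control $\varepsilon>0$ tends to $0$ and is *regular*, that is, definable in an o-minimal expansion of $\mathbb R_{\rm an}$. Examples are $t^{-\alpha}$ and $1/(t\ln t)$. Cabot asked in 2004 for the expression of the convergence rate of this system. We prove that every bounded trajectory has a limit $\bar x$ and, unless it is eventually constant, satisfies $x(t)-\bar x\sim\rho(t)v$ with $v\neq0$. The rate $\rho$ is a rational power of $\varepsilon$ or is given by one of two explicit quadratures. The data in these formulas range over a finite list, which depends on $\Phi_0,\Phi_1,\bar x$ but not on the control. In particular, Thom's gradient conjecture holds for (SDC) under these assumptions. We also obtain asymptotic expansions with any number of terms, and we extend Hardy's classification of growth orders to polynomial nonautonomous gradient systems of any finite dimension.

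**Mathematics Subject Classification.** 34D05, 34E05, 32B20, 03C64, 37N40.

**Keywords and phrases.** Steepest descent, slow control, convergence rate, gradient conjecture, subanalytic function, o-minimal structure.

## INTRODUCTION

Let $H=\mathbb R^n$. To minimize $\Phi_1$ over $S=\operatorname{argmin}\Phi_0$, Cabot [4] proposed to follow the trajectories of

$$(SDC)\qquad \dot x(t)+\nabla\Phi_0(x(t))+\varepsilon(t)\nabla\Phi_1(x(t))=0,$$

with a vanishing control that is slow, *i.e.* not integrable. This extends the Tikhonov dynamics of Attouch and Cominetti [1]. For convex data, he proved that bounded trajectories approach $\operatorname{argmin}_S\Phi_1$. When $\Phi_0$ has a strong minimum $\bar x$ and $\dot\varepsilon=o(\varepsilon)$, he showed that $|x(t)-\bar x|=O(\varepsilon(t))$, and he computed an exact equivalent in a quadratic example. He left open the expression of the rate in general [4, Section 3.1].

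For convex data, Attouch and Czarnecki [2] obtained convergence under a summability condition linking $\varepsilon$ with $\Phi_0$. Boţ, Chenchene, Csetnek and Hulett [3] gave upper bounds on the function values for power controls and Hölderian growth. For analytic nonconvex potentials, the perturbation theorems of Huang and Takáč [14] and of Chill and Jendoubi [5] require an integrable perturbation, so they do not cover slow controls. None of these results gives an equivalent of $x(t)-\bar x$.

Much more is known without control. Kurdyka, Mostowski and Parusiński [16] proved Thom's gradient conjecture: for an analytic potential, the secant $(x(t)-\bar x)/|x(t)-\bar x|$ has a limit. Choi and Hung [6] classified the rates and treated infinite-dimensional equations. Recent preprints cover all o-minimal structures [9] and prove non-oscillation of autonomous gradient trajectories [21, 22].

For nonautonomous equations, the model result is scalar. Hardy [13] proved that a solution of $\dot y=R(t,y)$ on a half-line, with $R$ rational, is either eventually zero or equivalent to $ct^\beta e^{P(t)}$ or $ct^\beta(\ln t)^\gamma$, with $P$ a polynomial. This fails for general polynomial systems.

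We answer Cabot's question for locally subanalytic potentials and regular controls. This class contains all real analytic potentials and the examples computed in [4]. We show that $x(t)-\bar x\sim\rho(t)v$, where $\rho$ is one of

$$\varepsilon^q,\qquad E=\exp\Big(-\int\lambda(\varepsilon)\Big),\qquad E\cdot\Big(\int\varepsilon^kE^l\Big)^{-1/l}.$$

The rational numbers $q,k,l$ and the Puiseux series $\lambda$ belong to a finite list that is the same for all regular controls. The last two formulas are the rates of a scalar Bernoulli equation. Thus neither the dimension nor the degeneracy of $\bar x$ creates a new kind of rate. We make no claim about the direction of $\dot x(t)$.

Polar coordinates and bounded Lyapunov functions are used as in [16]. The new difficulty is that $\varepsilon(t)$ and $|x(t)-\bar x|$ are two independent small quantities. A priori, the trajectory could move forever between regions in which different terms dominate.

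Section 1 states a theorem on gradient systems with moving parameters. Section 2 applies it to (SDC) and to Hardy's problem. Section 3 gives examples and discusses the hypotheses. The technical proofs are in Section 4.

## 1. GENERAL RESULTS

### 1.1. Setting

*Subanalytic* means globally subanalytic, that is, definable in $\mathbb R_{\rm an}$. Semialgebraic functions are subanalytic. A function is *locally subanalytic* if its restriction to every ball is subanalytic. Examples are real analytic functions, the penalties $\sum_i(\theta_i^+)^2$ with analytic $\theta_i$, and $\frac12d(\cdot,S)^2$ with $S$ subanalytic.

A curve $a:[t_0,+\infty)\to\mathbb R^m$ is *regular* if its germ at $+\infty$ is definable in some o-minimal expansion of $\mathbb R_{\rm an}$. Every germ built from $t$ by algebraic operations, $\exp$ and $\ln$ is regular [11].

We use the following known facts. See [10, 11] for the first three.

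- **(F1)** O-minimal structures have definable choice and $C^k$ cell decomposition. A definable real germ at $+\infty$ is monotone and $C^2$. Hence a bounded definable germ has an integrable derivative, and an integrable definable germ is negligible with respect to any non-integrable one.
- **(F2)** The curves of a definable family contained in a fixed ball have uniformly bounded length. In a definable family of subsets of a ball, two points of a connected component can be joined inside it by a path of uniformly bounded length.
- **(F3)** A subanalytic function of one variable has a convergent Puiseux expansion at $0^+$, with finitely many negative powers, and similarly at $+\infty$.
- **(F4)** (Preparation theorem [12, 17, 18].) The domain of a subanalytic function $W(a,r)$, with $r\in\mathbb R$, is a finite union of subanalytic sets on each of which $W=A(a)\,|r-\zeta(a)|^l\,U(a,r)$. Here $A,\zeta$ are subanalytic, $l\in\mathbb Q$ and $1/2\le U\le2$.
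- **(F5)** (Speissegger [19].) Every o-minimal expansion of the real field has an o-minimal expansion that contains $\exp$ and the primitives of all its continuous definable functions of one variable.

Once a regular curve is given, *definable* refers to a structure as in (F5) containing that curve and $\mathbb R_{\rm an}$.

We write $x\sim\rho v$ if $x(t)/\rho(t)\to v$, and $\rho_1\asymp\rho_2$ if the ratio eventually lies between two positive constants. For $w>0$ and a fixed large $T$, we set

$$\int^*w=\int_T^tw(s)\,ds\ \text{ if }w\notin L^1(T,+\infty),\qquad \int^*w=\int_t^{+\infty}w(s)\,ds\ \text{ otherwise.}$$

### 1.2. Gradient systems with moving parameters

The first statement is an auxiliary one. It will turn two-sided bounds into equivalents.

**Proposition 1.1.** *Let $f:(T,+\infty)\times H\to\mathbb R$ be definable and of class $C^1$. Every bounded solution of $\dot x+\nabla_xf(t,x)=0$ on $[t_0,+\infty)$ has finite length.*

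*Proof.* See Section 4.2. □

Let $O\subset\mathbb R^m$ be open and subanalytic, and consider

$$(G)\qquad\dot x(t)+\nabla_xF(a(t),x(t))=0 .$$

**Theorem 1.2.** *Let $F:O\times H\to\mathbb R$ be subanalytic and of class $C^1$, with $\nabla_xF$ Lipschitz in $x$ on compact sets. There exist*

- *a finite set $\Theta$ of positive subanalytic functions on $O$, and*
- *a finite set $\mathcal T$ of triples $(\lambda,A,l)$, with $\lambda,A$ subanalytic on $O$ and $l\in\mathbb Q\setminus\{0\}$,*

*with the following property. Let $a$ be any regular curve in $O$, and let $x$ be a solution of (G) on a half-line that is not eventually zero. Then $x\sim\rho v$ for some $v\ne0$, where $\rho$ is one of*

$$\text{(I)}\ \ \vartheta(a(t)),\qquad\text{(II)}\ \ E(t)=\exp\Big(-\int_T^t\lambda(a(s))\,ds\Big),\qquad\text{(III)}\ \ E\cdot\Big(\int^*|A(a)|E^l\Big)^{-1/l},$$

*with $\vartheta\in\Theta$ and $(\lambda,A,l)\in\mathcal T$.*

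*Proof.* We show that, unless $|x|\asymp\vartheta(a)$, the norm of $x$ is governed by a Bernoulli equation up to an integrable error. The details are in Sections 4.3 and 4.4. □

## 2. THE CONVERGENCE RATE OF (SDC)

### 2.1. Expression of the rate

We assume the following hypotheses $(\mathcal H)$:

- $(\mathcal H_\Phi)$ $\Phi_0$ and $\Phi_1$ are locally subanalytic and differentiable, with locally Lipschitz gradients;
- $(\mathcal H_\varepsilon)$ $\varepsilon$ is continuous, positive and regular, and $\lim_{t\to+\infty}\varepsilon(t)=0$.

The control may be slow or fast.

**Theorem 2.1.** *Assume $(\mathcal H_\Phi)$.*

*(i) Under $(\mathcal H_\varepsilon)$, every bounded trajectory of (SDC) converges.*

*(ii) For each $\bar x\in H$ there are a finite set $Q$ of positive rationals and a finite set $\mathcal T$ of triples $(\lambda,k,l)$, with $\lambda$ a convergent Puiseux series, $k,l\in\mathbb Q$ and $l\neq0$, such that the following holds. For every control satisfying $(\mathcal H_\varepsilon)$, every trajectory that tends to $\bar x$ and is not eventually constant satisfies*

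$$x(t)-\bar x\sim\rho(t)\,v,\qquad v\neq0,$$

*where $\rho$ is one of*

$$\varepsilon^q,\qquad E=\exp\Big(-\int_T^t\lambda(\varepsilon(s))\,ds\Big),\qquad E\cdot\Big(\int^*\varepsilon^kE^l\Big)^{-1/l},\tag{2.1}$$

*with $q\in Q$ and $(\lambda,k,l)\in\mathcal T$. In particular, the secant $(x(t)-\bar x)/|x(t)-\bar x|$ converges.*

*(iii) If $\Phi_0$ and $\Phi_1$ are subanalytic, then under $(\mathcal H_\varepsilon)$ every unbounded trajectory defined on a half-line satisfies $x\sim\rho v$. Here $v\ne0$, and $\rho$ belongs to another finite list of the form (2.1), with $q<0$.*

*Proof.* Multiplying $\Phi_0$ and $\Phi_1$ by a semialgebraic $C^2$ cut-off function makes them subanalytic without changing them on a prescribed ball. Assertion (i) then follows from Proposition 1.1.

For (ii), cut off outside a fixed ball around $\bar x$. Apply Theorem 1.2 to $F(a,z)=(\Phi_0+a\Phi_1)(\bar x+z)$ with $a=\varepsilon$. By (F3), $\vartheta(\varepsilon)\sim c\varepsilon^q$, and $|A(\varepsilon)|$ is either eventually zero or equivalent to some $c\varepsilon^k$. Only $q>0$ can occur, since $\rho\to0$.

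Assertion (iii) is obtained in the same way, without the cut-off. □

If the assumptions of [4, Theorem 2.1] also hold, that theorem shows that the limit in (i) belongs to $\operatorname{argmin}_S\Phi_1$.

### 2.2. Power controls and Hardy's theorem

**Corollary 2.2.** *In Theorem 2.1 (ii), let $\varepsilon(t)=mt^{-\alpha}$ for large $t$, with $m,\alpha>0$. Then one can take*

$$\rho(t)=t^\beta(\ln t)^\gamma\qquad\text{or}\qquad\rho(t)=t^\beta e^{-P(t)},\tag{2.2}$$

*where $\beta\in\mathbb R$, $\gamma\in\mathbb Q$, and $P$ is a finite linear combination of positive powers of $t$. For given $\Phi_0,\Phi_1,\bar x$, a logarithm can occur for only finitely many values of $\alpha$.*

*Proof.* Termwise integration gives $E\sim ct^{-\mu}e^{-P}$. Here $P$ comes from the powers $\varepsilon^j$ in $\lambda$ with $j\alpha<1$, and $\mu$ comes from the power with $j\alpha=1$. It remains to examine the third formula of (2.1).

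If $P\neq0$, l'Hôpital's rule gives $\int^*\varepsilon^kE^l\sim\varepsilon^kE^l/|l\dot P|$, so the rate is a power of $t$. If $P=0$, the rate is again a power unless $k\alpha+l\mu=1$, in which case it is $t^{-\mu}(\ln t)^{-1/l}$. This last case forces $k\alpha=1$ or $j_0\alpha=1$, where $j_0$ is the leading exponent of $\lambda$. □

**Corollary 2.3.** *Let $f$ be a polynomial on $\mathbb R\times H$. Every solution of $\dot x+\nabla_xf(t,x)=0$ on a half-line is either eventually zero or satisfies $x\sim\rho v$, with $v\neq0$ and $\rho$ of the form (2.2). Here $P$ is a polynomial in a root of $t$.*

*Proof.* Apply Theorem 1.2 with $a(t)=t$, expand at $+\infty$ by (F3), and repeat the previous computation. □

### 2.3. Higher-order terms

**Proposition 2.4.** *Assume $(\mathcal H)$, and let $x$ be a bounded trajectory with limit $\bar x$. There are positive regular functions $\rho_1,\rho_2,\dots$ with $\rho_{i+1}=o(\rho_i)$, and vectors $v_i\ne0$, such that*

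$$x(t)=\bar x+\sum_{i=1}^N\rho_i(t)v_i+o(\rho_N(t))$$

*for every $N$. The sequence stops only if a remainder is eventually zero.*

*Proof.* Cut off the potentials as before. If $\gamma$ is a definable curve, then $z=x-\gamma$ solves (G) with

$$F(a,z)=(\Phi_0+a_1\Phi_1)(a_2+z)+\langle a_3,z\rangle,\qquad a=(\varepsilon,\gamma,\dot\gamma).$$

The rates in Theorem 1.2 are definable by (F5). We can therefore apply that theorem inductively, with $\gamma$ the partial sum already found. □

## 3. EXAMPLES

### 3.1. The three regimes occur

The rate $\varepsilon$ appears in [4, Remark 3.3]. For the other two regimes, take $H=\mathbb R$, $\Phi_0=x^4/4$ and $\Phi_1=x^2/2$. With $E=\exp(-\int_T^t\varepsilon)$, the nonzero solutions satisfy

$$|x(t)|=E(t)\Big(x(T)^{-2}+2\int_T^tE^2\Big)^{-1/2}.$$

For $\varepsilon=m/t$, the rate is $t^{-1/2}$ if $m<1/2$, $(t\ln t)^{-1/2}$ if $m=1/2$, and $t^{-m}$ if $m>1/2$.

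A logarithm can also slow down the convergence, even for convex quadratic data. Take $\varepsilon=1/t$ and

$$\Phi_0=\tfrac12x_2^2,\qquad\Phi_1=\tfrac12(x_1-x_2)^2+\tfrac12(x_2-1)^2 .$$

The trajectories tend to $0$ by [4, Proposition 2.3]. Hence $\dot x_2+x_2\sim1/t$, so that $x_2\sim1/t$. Since $\frac d{dt}(tx_1)=x_2$, we get $x(t)\sim\frac{\ln t}t(1,0)$. This is the third formula of (2.1), with $\lambda(\varepsilon)=\varepsilon$, $k=2$ and $l=-1$.

### 3.2. Role of the hypotheses

**Remark 3.1.** Regularity of the control cannot be replaced by monotonicity. Take $\Phi_0=\frac12x_1^2+x_2^2$ and $\Phi_1=\frac12|x-(1,1)|^2$. Let $\varepsilon$ equal $1/k!$ on a very long interval ending at $t_k$, and then decrease smoothly to $1/(k+1)!$ in time $1/k$. The equations are $\dot x_i=-(i+\varepsilon)x_i+\varepsilon$. Thus $x(t)\to0$, while

$$k!\,x(t_k)\to(1,\tfrac12),\qquad k!\,x(t_k+1)\to(e^{-1},\tfrac12e^{-2}).$$

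The secant has no limit.

**Remark 3.2.** Subanalyticity cannot be replaced by convexity: even for $\Phi_1=0$, convex gradient trajectories can spiral around their limit [8]. The gradient structure is needed in Corollary 2.3, since the system $\dot x_1=x_1$, $\dot x_2=x_1x_2$ has the solution $(e^t,e^{e^t})$.

## 4. PROOF OF THE MAIN RESULTS

In Sections 4.1 and 4.2, $X$ is a closed Euclidean ball or the unit sphere. The symbol $\nabla$ denotes the gradient with respect to $\xi\in X$, tangential in the case of the sphere. The constant $C$ may change from line to line.

### 4.1. Two lemmas on definable families

The first lemma is a statement on near-critical values, in the spirit of Yomdin [20].

**Lemma 4.1.** *Let $g(p,\xi)$ be definable and of class $C^1$ in $\xi\in X$. There are definable functions $c_1(p),\dots,c_N(p)$ and a constant $C$ such that*

$$\min_i|g(p,\xi)-c_i(p)|\le C|\nabla g(p,\xi)|.$$

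*If $g$ is subanalytic, the $c_i$ can be taken subanalytic.*

*Proof.* Let $Z_p$ be the set of local minimizers of $|\nabla g(p,\cdot)|$ on $X$. On $Z_p$ this function takes countably many values, hence finitely many. So it is constant on each component of $Z_p$. Choose definably a bounded number of points meeting all these components, and let the $c_i(p)$ be the values of $g$ at those points.

Given $\xi$, let $Y$ be the component of $\{|\nabla g|\le|\nabla g(p,\xi)|\}$ that contains $\xi$. It is compact, and a minimizer of $|\nabla g|$ on $Y$ belongs to $Z_p$. Thus $Y$ contains a whole component of $Z_p$, and hence a chosen point. Join that point to $\xi$ inside $Y$ and use (F2). □

The second lemma controls the dependence on the parameter. For one parameter it is close to the estimates of [7].

**Lemma 4.2.** *Let $h$ be a bounded definable $C^1$ function on a relatively open subset of $\mathbb R^k\times X$. There is a bounded definable $C^1$ map $\Gamma$, defined on a dense open subset of $\mathbb R^k$, such that*

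$$|\partial_ph(p,\xi)\,w|\le(1+|\nabla h(p,\xi)|)\,|d\Gamma(p)\,w|\qquad\text{for all }w\in\mathbb R^k,$$

*wherever both sides are defined.*

*Proof.* Put $\omega(p,\xi)=\partial_ph/(1+|\nabla h|)$. For a differentiable selection $\xi(p)$, the chain rule gives

$$|\omega(p,\xi(p))\,w|\le|d\Gamma_\xi(p)\,w|,\qquad\text{where }\Gamma_\xi(p)=\big(\xi(p),h(p,\xi(p))\big).\tag{4.1}$$

We claim that the set $V_p$ of values of $\omega(p,\cdot)$ is bounded for $p$ in a dense open set. Otherwise some component $\omega_j(p,\cdot)$ is unbounded for all $p$ in a segment parallel to the $j$-th axis. Choose $\xi_s(p)$, definably in $(s,p)$, with $|\omega_j(p,\xi_s(p))|\ge s$. By (4.1), the restrictions of $\Gamma_{\xi_s}$ to the segment have unbounded lengths. This contradicts (F2).

When $V_p$ is bounded, let $d\le k$ be the dimension of its span. Choose definably $\xi_1(p),\dots,\xi_d(p)$ such that the covectors $\omega(p,\xi_i(p))$ span a $d$-dimensional volume at least half the supremum. By Cramer's rule, every element of $V_p$ is a combination of these covectors with coefficients in $[-2,2]$. Take $\Gamma=2k(\Gamma_{\xi_1},\dots,\Gamma_{\xi_d})$, completed by zeros, on a dense open set where $d$ is locally constant and the selections are $C^1$. □

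### 4.2. A length estimate. Proof of Proposition 1.1

A *system of bands* is a family of nonempty open definable subsets of $\mathbb R^k$ with two properties:

- the intersection of two bands contains a band;
- every definable set, or its complement, contains a band.

Thus a definable function on a band is $C^1$ and of constant sign on some smaller band.

Let $g(p,\xi)$ be definable and $C^1$ for $p$ in a band and $\xi\in X$. Consider a family of $C^1$ arcs $(p(t),\xi(t))$, defined on compact intervals, that satisfy $\dot\xi=-\nabla g(p,\xi)$. A property holds *ultimately* if there is a band such that it holds for all arcs of the family lying over that band. A dot denotes the derivative along an arc.

**Lemma 4.3.** *Let $\mathcal E$ be a nonempty set of positive definable functions of $p$, each defined on a band, that is stable under addition. Assume that for every $\delta>0$:*

*(a) for each bounded definable function $\Gamma(p)$, there is $\eta\in\mathcal E$ such that ultimately $|\dot\Gamma|\le\eta+\delta|\dot\xi|$;*

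*(b) for each $\eta\in\mathcal E$, there is $C$ such that ultimately $\int\eta\,dt\le C+\delta\int|\dot\xi|\,dt$.*

*Then there is $C$ such that ultimately $\int|\dot\xi|\,dt\le C$.*

*Proof.* We build a bounded Lyapunov function, shrinking the band finitely many times.

As in [15], choose definably a point $\gamma(p,s)$ that minimizes $|\nabla g|$ on the level set $\{g(p,\cdot)=s\}$, whenever this set is nonempty. Cell decomposition gives $C^1$ functions $s_0<\dots<s_M$ on a band. We may assume that they include $\min_Xg$, $\max_Xg$ and the functions $c_i$ of Lemma 4.1. On each strip $s_{j-1}<s<s_j$, either the level sets are empty, and we discard the strip, or $\gamma$ is $C^1$ and the components of $\partial_s\gamma$ have constant signs.

*Away from the levels $s_j$.* On the $j$-th strip, let $\Psi_j$ be the sum of the components of $\gamma$, each multiplied by the corresponding sign. Then $\Psi_j$ is bounded and $\partial_s\Psi_j\ge|\partial_s\gamma|$. Put $h_j(p,\xi)=\Psi_j(p,g(p,\xi))$. Since $\langle\nabla g(p,\gamma),\partial_s\gamma\rangle=1$, the choice of $\gamma$ gives $|\nabla h_j|\ge1$. Moreover $\nabla h_j$ is a positive multiple of $\nabla g$. By Lemma 4.2 and (a), there is $\eta_0\in\mathcal E$ such that

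$$\dot h_j\le-|\nabla h_j||\dot\xi|+2|\nabla h_j|\big(\eta_0+|\dot\xi|/8\big).$$

Let $\eta_1$ be a large integer multiple of $\eta_0$. By Lemma 4.1, $|\dot\xi|\ge8\eta_0$ whenever $g$ is at distance at least $\eta_1$ from all the $s_j$. Hence

$$\dot h_j\le-\tfrac12|\dot\xi|\qquad\text{if }s_{j-1}+\eta_1<g<s_j-\eta_1.\tag{4.2}$$

*Near the levels $s_j$.* Put $k_j=(g-s_j)/\eta_1$, and apply Lemma 4.2 to $k_j$ on the set $\{|k_j|<2\}$. By (a), there is $\eta_2\in\mathcal E$ with $\eta_2\ge\eta_1$ such that, on this set,

$$\dot k_j\le-\frac{|\dot\xi|^2}{\eta_1}+\Big(1+\frac{|\dot\xi|}{\eta_1}\Big)\Big(\eta_2+\frac{|\dot\xi|}2\Big).$$

With $\sigma=\eta_1/\eta_2\in(0,1]$, we obtain

$$\sigma\dot k_j\le-\frac{|\dot\xi|^2}{2\eta_2}+\frac32|\dot\xi|+\eta_2\le-\tfrac12|\dot\xi|+3\eta_2\qquad\text{if }|k_j|<2.\tag{4.3}$$

*The Lyapunov function.* Write $[z]_\alpha^\beta$ for the projection of $z$ onto $[\alpha,\beta]$, and set

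$$\Lambda=\sum_j\Psi_j\big(p,[g]_{s_{j-1}+\eta_1}^{s_j-\eta_1}\big)+\sigma\sum_j[k_j]_{-2}^2 .$$

The first sum runs over the strips of width greater than $2\eta_1$. The function $\Lambda$ is bounded, and it is Lipschitz along each arc.

At every time, at least one of (4.2) and (4.3) applies for some $j$. A term to which its estimate does not apply equals one of two bounded definable functions of $p$. At almost every such time it has the same derivative as that function. Apply (a) to these finitely many functions and to $\sigma$. This gives $\eta_3\in\mathcal E$ such that $\dot\Lambda\le-\frac14|\dot\xi|+\eta_3$ almost everywhere. Integrate and use (b) with $\delta=1/8$. □

*Proof of Proposition 1.1.* Take $p=t$, with half-lines as bands, and let $X$ be a ball containing the trajectory. Let $\mathcal E$ be the set of positive integrable definable germs. Condition (a) follows from (F1), and (b) is immediate. □

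### 4.3. The radial equation

Write $x=r\theta$ with $|\theta|=1$, and put $g(a,r,\theta)=r^{-2}F(a,r\theta)$ and $L=2+r\partial_r$. Where $x\neq0$, system (G) reads

$$\dot\theta=-\nabla g,\qquad\dot r/r=-Lg .$$

The next lemma does not involve the curve $a(\cdot)$. It provides the sets $\Theta$ and $\mathcal T$ of Theorem 1.2. Estimate (4.5) plays the role of the Bochnak–Łojasiewicz inequality in [16].

**Lemma 4.4.** *There are subanalytic functions $c_1,\dots,c_N$ of $(a,r)$, finite sets $\Theta$ and $\mathcal T$ of the form stated in Theorem 1.2, and a constant $K\geq 1$, such that the following holds on*

$$\Omega=\{(a,r):\ r/\vartheta(a)\notin[1/K,K]\ \text{ for all }\vartheta\in\Theta\}.$$

*The $c_i$ are $C^1$ in $r$. With $b_i=-Lc_i$, we have for all $\theta$, $i$ and $j$*

$$\min_i|g-c_i|\le K|\nabla g|,\tag{4.4}$$

$$|Lg+b_i|\le K\big(|g-c_i|+|\nabla g|\big),\tag{4.5}$$

$$|b_i-b_j|\le K|c_i-c_j|.\tag{4.6}$$

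*Moreover, for each $i$ and each $(a,r)\in\Omega$ there is $(\lambda,A,l)\in\mathcal T$ with*

$$b_i(a,r)=-\lambda(a)+A(a)\,r^l\,U,\qquad1/K\le U\le K.\tag{4.7}$$

*Proof.* Lemma 4.1 gives the $c_i$ and (4.4). We shall enlarge $\Theta$ and $K$ finitely many times.

Let $W(a,r)$ be subanalytic. Refine the sets of (F4) into cells on which $W$ is $C^1$. Put into $\Theta$ the functions $|\zeta|$ and the functions that bound the cells in the $r$ direction, replacing undefined or nonpositive values by $1$. Call *free interval* a component of

$$\{r>0:\ r/\vartheta(a)\notin[1/2,2]\ \text{ for all }\vartheta\in\Theta\}.$$

On a free interval, $|r-\zeta(a)|$ is comparable either to $r$ or to $|\zeta(a)|$. Therefore

$$W=A(a)\,r^l\,U,\qquad1/C\le U\le C,\tag{4.8}$$

where $(A,l)$ belongs to a finite set. Apply this to both $W$ and $r\partial_rW$. If $[r,2r]$ lies in a free interval, we get

$$|r\partial_rW(a,r)|\le C|W(a,2r)-W(a,r)|\le C|W(a,r)|.\tag{4.9}$$

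This holds on $\Omega$ as soon as $K\ge4$. The choice $W=c_i-c_j$ gives (4.6).

For (4.5), put $G=g-c_i$. For $s>0$, choose subanalytically a point $\theta(a,s,r)$ at which $|r\partial_rG|>s(|G|+|\nabla G|)$. If there is none, choose a fixed point of the sphere. Apply (4.9), with parameter $(a,s)$, to $W=G(a,r,\theta(a,s,r))$ and to the components of $\theta(a,s,r)$. At the chosen point,

$$|r\partial_rG|\le|r\partial_rW|+|\nabla G|\,|r\partial_r\theta|\le C\big(|G|+|\nabla G|\big),$$

with $C$ independent of $s$. Now fix $s=C$, and add the corresponding functions $\vartheta(\cdot,s)$ to $\Theta$. The strict inequality above then has no solution over $\Omega$, which proves (4.5).

Finally, arrange that $b_i$ is $C^1$ on the free intervals, and apply (4.8) to $r\partial_rb_i$. If $A(a)=0$, then $b_i$ is constant on the interval and (4.7) holds. If $l\neq0$, integrate from the end of the interval at which $r^l$ is smallest, possibly $0$ or $+\infty$. This gives (4.7) on $\Omega$, with $A/l$ in place of $A$, and with $-\lambda(a)$ the limit of $b_i$ at that end.

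There remain the free intervals on which $l=0$ and $A(a)\neq0$. We claim that the ratios of their endpoints are bounded. Otherwise, we can choose subanalytically $a_\tau$ and $r_\tau$, for large $\tau$, such that $[r_\tau,\tau r_\tau]$ lies in such an interval. The function

$$s\longmapsto\lim_{\tau\to+\infty}\frac{b_i(a_\tau,sr_\tau)-b_i(a_\tau,r_\tau)}{A(a_\tau)}$$

is then subanalytic and comparable to $\ln s$ at $+\infty$. This contradicts (F3). Hence $\Omega$ avoids these intervals when $K$ is large. □

### 4.4. Proof of Theorem 1.2

All statements below concern large $t$. Put $f(t,x)=F(a(t),x)$. If $\phi$ is a definable germ, then $y=e^{-\phi}x$ solves

$$\dot y=-\nabla f_\phi(t,y),\qquad f_\phi(t,y)=e^{-2\phi}f(t,e^\phi y)+\tfrac12\dot\phi\,(|y|^2-1).\tag{4.10}$$

By Proposition 1.1, $y$ has finite length whenever it is bounded. The functions (I)–(III) are definable, so it suffices to prove that $|x|\asymp\rho$ for one of them.

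**Claim 4.5.** Let $R\asymp|x|$ be a positive $C^1$ function. Suppose that, for some $i$, formula (4.7) holds at $(a(t),R(t))$ with a fixed triple, and that $\dot R/R-b_i(a,R)$ is integrable. Then $|x|\asymp\rho$ with $\rho$ of type (II) or (III).

*Proof.* Let $\iota$ denote the integrable difference, and put $z=RE^{-1}\exp(-\int_T^t\iota)$. Then $z\asymp R/E$ and

$$\frac d{dt}z^{-l}=-l\,A(a)\,E^l\,U_1,\qquad\text{with }U_1\asymp1 .$$

The germ $A(a)$ has constant sign. If $|A(a)|E^l$ is not integrable, then $z^{-l}\asymp\int^*|A(a)|E^l$. Otherwise $z^{-l}$ has a finite limit. A positive limit gives $R\asymp E$, and a zero limit again gives $z^{-l}\asymp\int^*|A(a)|E^l$. □

Let $u=\ln|x|\in[-\infty,+\infty)$. Let $\mathcal G_+$ be the set of definable germs $\phi$ such that $u-\phi$ is bounded above, and let $\mathcal G_-$ be the set of all other definable germs. For $\phi\in\mathcal G_+$, the curve $e^{-\phi}x$ has a limit. We distinguish two cases:

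- (a) this limit is nonzero for some $\phi\in\mathcal G_+$;
- (b) $u-\phi\to-\infty$ for every $\phi\in\mathcal G_+$.

**Case (a).** After adding a constant to $\phi$, we have $|x|\sim e^\phi$. Since $e^{-\phi}x$ has finite length, $\dot\theta$ and $\dot u-\dot\phi$ are integrable. If $e^\phi\asymp\vartheta(a)$ for some $\vartheta\in\Theta$, we are done.

Otherwise each ratio $e^\phi/\vartheta(a)$ tends to $0$ or $+\infty$, so $(a,se^\phi)\in\Omega$ for all $s\in[1/2,2]$. By (4.4) and (4.5),

$$\inf_{i,\ s\in[1/2,2]}|b_i(a,se^\phi)-\dot\phi|\le C|\dot\theta|+|\dot u-\dot\phi| .$$

Choose definably $i$ and $s(t)$ that realize the infimum within $t^{-2}$. The index is eventually constant, and $\dot s/s$ is integrable. The function $R=se^\phi$ is definable, so one triple serves in (4.7) for all large $t$. Claim 4.5 applies.

**Case (b).** In the plane of the variables $p=(t,u)$, call *band* any set

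$$\{t>T,\ \phi_-(t)<u<\phi_+(t)\},\qquad\phi_\pm\in\mathcal G_\pm\cup\{\pm\infty\},$$

with $T$ large. By cell decomposition, these sets form a system of bands. The trajectory eventually lies below the upper boundary of each band. We do not yet know that it stays above the lower boundary.

The classes $\mathcal G_\pm$ are invariant under addition of constants, so the width of every band tends to $+\infty$. This has two consequences. First, $(a(t),e^u)\in\Omega$ on some band. Second, for every bounded definable function $\Gamma(p)$ and every $\delta>0$,

$$|\partial_u\Gamma|\le\delta\quad\text{on some band.}\tag{4.11}$$

Indeed, otherwise $\pm\partial_u\Gamma>\delta$ on a band, and $\Gamma$ would be unbounded.

Regard $g$, $c_i$ and $b_i$ as functions of $p$. On a band, after removing repetitions, we have $c_1<\dots<c_N$. Put $D_i=\partial_t+b_i\partial_u$. Along the trajectory,

$$\dot\Gamma=D_i\Gamma+(\dot u-b_i)\,\partial_u\Gamma.\tag{4.12}$$

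Let $\mathcal E_i$ be the set of positive definable functions $\eta$ such that $\eta\le D_i\Gamma$ on a band, for some bounded definable function $\Gamma$. It contains $t^{-2}$ and is stable under addition.

Call the gap $w_i=c_{i+1}-c_i$ *narrow* if $w_i\in\mathcal E_i$, and *wide* otherwise. Put $h_i=(g-c_i)/w_i$.

**Claim 4.6.** If $w_i$ is narrow, then $\mathcal E_i=\mathcal E_{i+1}$. If $w_i$ is wide, then over some band $\dot h_i<0$ whenever $1/4<h_i<3/4$.

*Proof.* Suppose that $w_i\le D_i\Gamma_i$ with $\Gamma_i$ bounded. By (4.6) and (4.11), each bounded definable $\Gamma$ satisfies $|D_i\Gamma-D_{i+1}\Gamma|\le w_i/2$ on a band. In particular $D_{i+1}\Gamma_i\ge w_i/2$. Hence

$$D_{i+1}(\Gamma+\Gamma_i)\ge D_i\Gamma\qquad\text{and}\qquad D_i(\Gamma+\Gamma_i)\ge D_{i+1}\Gamma,$$

which proves the first assertion.

Now let $w_i$ be wide. For each bounded definable $\Gamma$ and each $\delta>0$, we then have $|D_i\Gamma|\le\delta w_i$ on a band. Where $1/4<h_i<3/4$, estimates (4.4) and (4.5) give

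$$w_i\le4K|\dot\theta|,\qquad|\nabla h_i|\ge1/(4K),\qquad|\dot u-b_i|\le C|\dot\theta| .$$

Let $\Gamma$ be the map given by Lemma 4.2 for $h_i$ on this set. By (4.11) and (4.12), the ratio $|\dot\Gamma|/|\dot\theta|$ is as small as we wish over a suitable band. Therefore

$$\dot h_i\le|\nabla h_i|\big(-|\dot\theta|+(1+4K)|\dot\Gamma|\big)<0.\qquad\square$$

The midpoints of the wide gaps divide the values of $g$ into finitely many closed *zones*. Within a zone, consecutive $c_i$ are separated by narrow gaps.

**Claim 4.7.** There are a band $B_0$ and a constant $C_0$ such that $\int|\dot\theta|\le C_0$ on every arc of the trajectory over $B_0$. If such an arc stays in the zone containing $c_i$, then also $\int|\dot u-b_i|\le C_0$.

*Proof.* Consider the arcs that stay in the zone containing $c_i$. Along them, some $c_j$ nearest to $g$ belongs to this zone. By (4.4), (4.5) and Claim 4.6, there is $\eta_*\in\mathcal E_i$ such that

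$$|\dot u-b_i|\le C|\dot\theta|+\eta_*.\tag{4.13}$$

We check the hypotheses of Lemma 4.3, with $X$ the sphere and $\mathcal E=\mathcal E_i$. For a bounded definable $\Gamma$, the function $D_i\Gamma$ has constant sign on a band, so $|D_i\Gamma|+\eta_*\in\mathcal E_i$. Condition (a) then follows from (4.11)–(4.13).

Given $\eta\in\mathcal E_i$, choose a bounded definable $\Gamma$ with $D_i\Gamma\ge\eta+\eta_*$. The same three formulas show that ultimately $\dot\Gamma\ge\eta-\delta|\dot\theta|$. Integration gives (b).

Lemma 4.3 now bounds $\int|\dot\theta|$ on these arcs. Condition (b) and (4.13) then bound $\int|\dot u-b_i|$. Finally, by Claim 4.6, an arbitrary arc over a suitable band visits the zones in decreasing order. It is therefore a union of at most $N$ arcs of the previous kind. □

We shrink $B_0$ so that the following properties hold on it:

- each $b_i$ satisfies (4.7) with a fixed triple;
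- each $\partial_uw_i$ has constant sign;
- for each narrow gap, $w_i\le D_i\Gamma_i$ and $K|\partial_u\Gamma_i|\le1/2$, with $\Gamma_i$ bounded, definable and $C^1$.

**Claim 4.8.** The trajectory eventually stays over $B_0$.

Admit this claim for a moment. The trajectory then ends in a single zone, and $\dot u-b_i$ is integrable by Claim 4.7. Claim 4.5, with $R=|x|$, completes the proof of the theorem.

*Proof of Claim 4.8.* Suppose first that $\mathcal G_-=\emptyset$. Then $|x|=o(\rho)$ for every positive definable $\rho$, and we only need to show that $x(t)\ne0$ for large $t$. If $\nabla f(t,0)$ is eventually zero, this follows from uniqueness for the Cauchy problem.

Otherwise, $m(t)=\pm\partial_jf(t,0)>0$ for some $j$, some sign and all large $t$. Choose a positive definable $\rho$ with $\rho(t)\le\frac18\min_{[t-1,t+1]}m$, and such that $\pm\partial_jf(t,z)\ge m(t)/2$ for $|z|\le\rho(t)$. Then $|x_j(t+1)-x_j(t)|>\rho(t)+\rho(t+1)$, which contradicts $|x|\le\rho$.

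Suppose now that $\mathcal G_-\neq\emptyset$, and fix $\phi\in\mathcal G_-$ whose graph lies in $B_0$. Assume for contradiction that $u\le\phi$ at arbitrarily large times. Call *excursion* a compact interval with $u=\phi$ at its ends and $u>\phi$ inside. Late excursions lie over $B_0$. Since $\phi\in\mathcal G_-$, there are arbitrarily late excursions on which $u-\phi$ becomes arbitrarily large.

*Step 1: some gaps are eventually never crossed.* Call the gap $w_i$ *blocking* if it is wide and $\partial_uw_i\le0$. For such a gap, $\omega(t)=w_i(t,\phi(t))$ is not integrable. Indeed, $w_i\le\omega=D_i\big(\int_T^t\omega\big)$ above the graph of $\phi$, so integrability would make the gap narrow.

Put
$$\tilde h(t,y)=\frac{f_\phi(t,y)-c_i(t,\phi(t))}{\omega(t)},\qquad|y|\le1 .$$
By (4.10), $\tilde h$ and $h_i$ agree when $u=\phi$. Let $\tilde c_j(t)$ be the values given by Lemma 4.1 for $f_\phi$ on the unit ball. Choose $\sigma_i\in(1/4,3/4)$ different from the limits of the finitely many germs $(\tilde c_j-c_i(t,\phi))/\omega$.

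On the level $\{\tilde h=\sigma_i\}$ we then have $|\nabla f_\phi|\ge\kappa\omega$ and $|\nabla\tilde h|\ge\kappa$, for some $\kappa>0$. On this level, Lemma 4.2 gives $|\partial_t\tilde h|\le(1+|\nabla\tilde h|)|\dot\Gamma|$, where $\Gamma(t)$ is bounded and definable. By (F1), $|\dot\Gamma|=o(\omega)$. So $\tilde h$ has a negative derivative along $y=e^{-\phi}x$ whenever it equals $\sigma_i$.

Consider the continuous function of $t$ that equals $h_i$ when $u\ge\phi$ and $\tilde h$ when $u\le\phi$. By the above and Claim 4.6, it meets the value $\sigma_i$ only by crossing it downward. Hence it eventually stays on one side of $\sigma_i$.

Put $\sigma_i=1/2$ for the other gaps. The points $c_i+\sigma_iw_i$ divide $\mathbb R$ into $N$ intervals, the $j$-th of which contains $c_j$. During an excursion, let $j(t)$ be the index of the interval containing $g$. On a late excursion, $j(t)$ never crosses a blocking gap, and it crosses the other wide gaps only downward. Moreover $|g-c_{j(t)}|\le3\min_i|g-c_i|$. By (4.4), (4.5) and Claim 4.7, there is a constant $C_1$ such that

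$$\int|\dot u-b_{j(t)}|\,dt\le C_1\quad\text{on every late excursion.}\tag{4.14}$$

*Step 2: a high excursion cannot come back.* Put $\beta_j=b_j-\dot\phi$. By cell decomposition, the $\beta_j$ change sign only along finitely many definable graphs $u=\psi(t)$. Choose $M>0$ larger than all the finite limits of the germs $\psi-\phi$. For large $t$, each $\beta_j$ then has constant sign on the strip

$$\Sigma=\{M\le u-\phi(t)\le M+C_1+2\}\subset B_0 .$$

Call the index $j$ *rising* if $\beta_j$ is bounded below on $\Sigma$ by an integrable function of $t$.

If $w_i$ is wide and not blocking, then $\beta_i-\beta_{i+1}=2w_i+\partial_uw_i>0$. So $i$ is rising whenever $i+1$ is.

If $w_i$ is narrow, then on $\Sigma$

$$|\beta_i-\beta_{i+1}|\le KD_i\Gamma_i=K(\partial_t+\dot\phi\,\partial_u)\Gamma_i+K\beta_i\,\partial_u\Gamma_i\le\iota(t)+\tfrac12|\beta_i|,$$

with $\iota$ integrable. The bound $\iota$ comes from Lemma 4.2, applied to $(t,s)\mapsto\Gamma_i(t,\phi(t)+s)$ for $s\in[M,M+C_1+2]$. It follows that $i$ is rising if and only if $i+1$ is.

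By Step 1, once $j(t)$ is rising during a late excursion, it therefore remains rising until the end of that excursion.

Take a late excursion that goes above $\Sigma$. While it crosses $\Sigma$ upward, (4.14) gives $\int\beta_{j(t)}\ge2$. So $\beta_{j(t)}>0$ at some time, and that index is rising, since signs are constant on $\Sigma$.

The excursion later crosses $\Sigma$ downward, and there (4.14) gives $\int\beta_{j(t)}\le-2$. But all the indices met during this second crossing are rising. Hence $\int\beta_{j(t)}\ge-1$ if the excursion is late enough. This contradiction proves Claim 4.8, and with it Theorem 1.2. □
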